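# How far likelihood ratio intervals for a monotonic treatment effect curve adapt at high confidence levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of adaptation for the doubly robust likelihood ratio intervals of Doss (2025). Their adaptivity rests on a conjecture: the null limit $\mathbb D_\beta$ increases stochastically in the flatness exponent $\beta$, and the flat case $\beta=\infty$ is the largest. We prove that $\log\mathbb P(\mathbb D_\beta>x)=-k_\beta x/2+O(\sqrt x)$, where $k_\beta$ solves an explicit equation and decreases from $3$ to $\sqrt2$. For every finite upper bound on $\beta$, we then prove that the proposed critical value is valid for these limits, and cannot be lowered, at all sufficiently high confidence levels. The ordering at all levels remains open. Next we allow the increments of the curve on the two sides of the point to differ by a factor $r$. In the white noise limit, the flat case has the worst tail exponent over all such shapes if and only if $r\le1+\sqrt2$. Finally, we show that adaptation does not extend to the case of no treatment effect. In a randomized trial with known nuisance functions, any fixed critical value can have coverage arbitrarily near zero. In the same model, no translation equivariant interval computed from the treatments and pseudo-outcomes alone is both valid and of length $O_p(n^{-1/2})$.

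## 1 Introduction

Our subject is the calibration of confidence intervals (CIs) for the value $\theta_0(a_0)$ of a nondecreasing dose-response curve. Doss [Dos25] forms such intervals by inverting a likelihood ratio (LR) test in the isotonic regression of doubly robust pseudo-outcomes on the treatment. If $\theta_0(a)-\theta_0(a_0)$ behaves like a multiple of $\operatorname{sign}(a-a_0)|a-a_0|^\beta$, the standardized statistic has a limit $\mathbb D_\beta$ that depends only on $\beta$.

The exponent is unknown. Doss therefore takes an upper bound $\mathfrak b$ and uses the critical value of $\mathbb D_{\mathfrak b}$. This is justified by simulations, which indicate that $\mathbb D_\beta$ is stochastically increasing in $\beta$. Section 3.6 of [Dos25] further conjectures that driftless Brownian motion gives a law above all the $\mathbb D_\beta$, and so gives intervals that adapt over $\beta\in(0,\infty]$. The endpoint matters in causal inference, because a constant curve means that the treatment has no effect.

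We ask how far this program can be taken. Our contributions are the following.

1. We find the exponential tail rate of every $\mathbb D_\beta$ (Theorem 3.1). We use it to prove the ordering that the procedure needs, simultaneously for all $\beta\le\mathfrak b$, when $\mathfrak b<\infty$ and the error level $\alpha$ is small enough (Theorem 3.2). Without a bound on $\beta$, the smallest valid critical value is asymptotic to $\sqrt2\log(1/\alpha)$, as is the flat one.
2. We find the worst tail rate over all monotone local shapes whose two sides differ by a factor of at most $r$ (Theorem 3.3). It equals the flat rate exactly when $r\le1+\sqrt2$. Above this threshold we construct curves at which the flat critical value undercovers for small $\alpha$.
3. We give a randomized trial with no treatment effect in which the conjectured extension fails (Theorem 3.4). In this trial, every valid translation equivariant method that treats the pseudo-outcomes as ordinary regression data loses the root-$n$ rate.

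The ordering results concern the upper tail. We do not prove the full stochastic ordering, and our threshold for $\alpha$ is not explicit.

Section 2 sets up the problem and Section 3 states the results. Section 4 compares the tail rates with simulated critical values. Apart from one short argument, the proofs are in the Appendices.

### 1.1 Literature on likelihood ratio limits and flatness

The law $\mathbb D_1$ is due to Banerjee and Wellner [BW01], and [Ban07] obtains it in general monotone response models. Deng, Han and Zhang [DHZ21, Theorem 4] show that the LR limit depends on the order of flatness. They also adapt their own intervals to a range of orders by enlarging the critical value. Mallick, Sarkar and Kuchibhotla [MSK23] show that general convex drifts, including asymmetric ones, arise in the limit theory of the isotonic estimator. We work with drifts of this generality. Cai, Low and Xia [CLX13] construct adaptive intervals in Gaussian regression by a different method. We know of no published result that orders the laws $\mathbb D_\beta$ or gives their tails as a function of $\beta$.

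The pseudo-outcomes come from [KMMS17], and [WGC20] introduced their isotonic regression. The covariate-averaging term behind our last example is present in the expansions of [WGC20] and [Dos25]. It is negligible there because $\beta$ is finite.

## 2 Notation and problem setup

### 2.1 Method setup

The data are $n$ independent copies of $(L,A,Y)$: covariates, a real treatment and an outcome. Write $\mu_0(l,a)=\mathbb E(Y\mid L=l,A=a)$ and $\theta_0(a)=\mathbb E\mu_0(L,a)$. Let $g_0(a,l)$ be the conditional density of $A$ divided by its marginal density. Given estimates $\hat\mu,\hat g$, the pseudo-outcomes are
$$\hat\xi_i=\frac{Y_i-\hat\mu(L_i,A_i)}{\hat g(A_i,L_i)}+\frac1n\sum_{j=1}^n\hat\mu(L_j,A_i).$$

We take $a_0=0$ and $\theta_0(0)=0$. Fit a nondecreasing function of $A_i$ to the $\hat\xi_i$ by least squares. The statistic $S_n$ is the increase in the residual sum of squares when the fit must vanish at the largest $A_i\le0$. The CI with critical value $q$ covers the truth when $S_n\le\hat\kappa q$, where $\hat\kappa$ estimates the local variance $\kappa_0$ of the pseudo-outcomes.

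### 2.2 Limit distribution notation

A *drift* is a pair $f=(f_-,f_+)$ of nondecreasing functions from $(0,\infty)$ to $[0,\infty]$ that are finite near $0$ and tend to $\infty$ at $\infty$. They represent the rescaled values of $|\theta_0|$ to the left and right of the origin. Put $\phi_\pm(t)=\int_0^tf_\pm$. For independent standard Brownian motions $W_\pm$, define
$$H_\pm(u)=\sup_{t\ge0}\{W_\pm(t)-\phi_\pm(t)\pm ut\},\qquad J(\lambda)=2\int_0^\lambda(H_--H_+)(u)\,du, \tag{1}$$
and
$$D(f)=\sup_{\lambda\in\mathbb R}J(\lambda),\qquad D^+(f)=\sup_{\lambda\ge0}J(\lambda).$$

The functions $H_\pm$ are finite, nonnegative and convex. The difference $H_--H_+$ is nonincreasing, with limits $+\infty$ and $-\infty$. Hence $J$ is concave and attains its maximum. Also $D=\max(D^+,D^-)$, where $D^-$ is $D^+$ with the two sides exchanged.

For $0<\beta<\infty$ and $r\ge1$, let $\mathbb D_{\beta,r}=D(f)$ with $f_-(t)=t^\beta$ and $f_+(t)=rt^\beta$. For $\beta=\infty$ we use the *flat drift*, in which $f_\pm=0$ on $(0,1]$ and $f_\pm=\infty$ afterwards. This is driftless Brownian motion on a symmetric interval. Write $\mathbb D_\beta=\mathbb D_{\beta,1}$, and let $q_{1-\alpha,\beta}$ be its $1-\alpha$ quantile.

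**Lemma 2.1.** *The law of $D(f)$ has no atom in $(0,\infty)$. It is unchanged when $f$ is replaced by $c^{1/2}f(c\,\cdot)$ with $c>0$. For $\beta<\infty$, the law $\mathbb D_\beta$ defined above is that of [Dos25].*

In particular, multiplying a power drift or the flat drift by a positive constant does not change the law of $D$.

### 2.3 A randomized trial

All our examples come from one model, in which there is no confounding and no nuisance estimation error.

**Assumption R.** *The variables $A\sim\mathrm{Unif}(-\frac12,\frac12)$, $L\sim\mathrm{Unif}\{-1,1\}$ and $\varepsilon\sim N(0,1)$ are independent, and $Y=\theta_0(A)+\tau L+\varepsilon$ with $\tau\ge0$. The procedure uses the true values $\hat\mu=\mu_0$, $\hat g=1$ and $\hat\kappa=\kappa_0=1$.*

With $\bar L_n$ the sample mean of the $L_i$, we then have
$$\hat\xi_i=\theta_0(A_i)+\tau\bar L_n+\varepsilon_i. \tag{2}$$

**Lemma 2.2.** *Let Assumption R hold. Suppose that, along a sequence of sample sizes, $h_n\to0$, $nh_n\to\infty$, and $\sqrt{nh_n}\,|\theta_0(\pm h_nt)|\to f_\pm(t)$ at the continuity points of a drift $f$. Then $S_n\to_dD(f)$ along that sequence.*

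For example, let $\theta_0(a)=ra^\beta$ for $a>0$ and $\theta_0(a)=-|a|^\beta$ for $a\le0$. Then $S_n\to_d\mathbb D_{\beta,r}$ for every $\tau$. Both lemmas are proved in Appendix A.

## 3 Limits of adaptation

### 3.1 Tails of the limit distributions

The tail of $D^+(f)$ is decided by comparing two deterministic quantities. For $k>1$ and $\lambda>0$, put
$$G(\lambda)=\int_0^\infty\big((k-1)\lambda^2-2\lambda f_-(t)\big)_+dt,\qquad V(\lambda)=\int_0^\infty\big(\lambda-f_+(t)\big)_+^2dt .$$

**Lemma 3.1.** *Let $f$ be a drift and $1<k\le3$.*

*(a) Suppose $(k+1)G(\lambda)\le V(\lambda)$ for all $\lambda>0$. Then, with an absolute constant $C$,*
$$\mathbb P(D^+(f)>x)\le e^{-kx/2+C\sqrt x}\qquad\text{for }x\ge\max\{1,(k-1)^{-2}\}.$$

*(b) Suppose $(k+1)G(\lambda)\ge V(\lambda)>0$ for some $\lambda$. Then there is $C'=C'(f,k,\lambda)$ such that, for each large $x$, some $s>0$ satisfies*
$$\mathbb P(D^+(sf)>x)\ge e^{-kx/2-C'\sqrt x}.$$

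The proof is in Appendix B. For power drifts the two bounds meet.

**Theorem 3.1.** *Let $\beta\in(0,\infty]$ and $r\ge1$. Let $k(\beta,r)$ be the unique root in $(1,3)$ of*
$$\Big(2+\frac1\beta\Big)(k+1)\Big(\frac{k-1}2\Big)^{1+1/\beta}r^{1/\beta}=1. \tag{3}$$
*Then, as $x\to\infty$,*
$$\log\mathbb P(\mathbb D_{\beta,r}>x)=-\tfrac12k(\beta,r)\,x+O(\sqrt x).$$
*For $r=1$, the upper bound is uniform over $\beta\in(0,\infty]$, and the lower bound is uniform over compact subsets of $(0,\infty)$. The function $k_\beta=k(\beta,1)$ is smooth with negative derivative. It tends to $3$ as $\beta\to0$ and to $k_\infty=\sqrt2$ as $\beta\to\infty$.*

*Proof.* Put $\gamma=1/\beta$ and $w=(k-1)/2$. Direct integration gives
$$G(\lambda)=\frac{2w^{1+\gamma}\lambda^{2+\gamma}}{1+\gamma},\qquad V(\lambda)=\frac{2r^{-\gamma}\lambda^{2+\gamma}}{(1+\gamma)(2+\gamma)}.$$
So, for every $\lambda$, the ratio $(k+1)G/V$ is the left side of (3). It increases in $k$, from $0$ at $k=1$ to at least $8$ at $k=3$.

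At the root, both parts of Lemma 3.1 apply to $D^+$. Exchanging the sides replaces $r$ by $1/r$, so part (a) also applies to $D^-$. Since $D(sf)=_dD(f)$, the expansion follows. When $r=1$, the upper bound is uniform because $k_\beta\ge\sqrt2$, as we show next. The uniformity of the lower bound is checked in Appendix B.

For $r=1$, the logarithm of the left side of (3) has $\gamma$-derivative $\log w+1/(2+\gamma)$. At the root, the inequality $k+1>4w$ gives $4(2+\gamma)w^{2+\gamma}<1$. Hence $(2+\gamma)\log w<-\log8<-1$, and this derivative is negative. By the implicit function theorem, $k$ is smooth in $\gamma$ and $dk/d\gamma>0$ on $[0,\infty)$. At $\gamma=0$ the equation reads $k^2-1=1$. Taking $(1+\gamma)$th roots in (3) shows that $w\to1$ as $\gamma\to\infty$. ∎

### 3.2 Ordering of the critical values

Theorem 3.1 orders any two fixed exponents far enough in the tail. The adaptive procedure needs one threshold that works for all $\beta<\mathfrak b$, including those arbitrarily close to $\mathfrak b$. We obtain it by differentiating the tail probability in $\beta$.

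**Theorem 3.2.** *(a) Let $0<\mathfrak a<\mathfrak b<\infty$. For all sufficiently large $x$, the map $\beta\mapsto\mathbb P(\mathbb D_\beta>x)$ is strictly increasing on $[\mathfrak a,\mathfrak b]$.*

*(b) For every $\mathfrak b<\infty$ there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $0<\beta<\mathfrak b$,*
$$\mathbb P(\mathbb D_\beta>q_{1-\alpha,\mathfrak b})<\mathbb P(\mathbb D_{\mathfrak b}>q_{1-\alpha,\mathfrak b})=\alpha .$$

*(c) There is an absolute constant $C$ such that $\mathbb P(\mathbb D_\beta>x)<\mathbb P(\mathbb D_\infty>x)$ whenever $x\ge C(1+\beta^2)$. Moreover, as $\alpha\to0$,*
$$\sup_{\beta<\infty}q_{1-\alpha,\beta}\sim q_{1-\alpha,\infty}\sim\sqrt2\log(1/\alpha).$$

The proof is in Appendix C. Suppose that $S_n/\hat\kappa\to_d\mathbb D_\beta$ for some $\beta\le\mathfrak b$, as in the conclusion of [Dos25, Theorem 3.5] with a consistent $\hat\kappa$. For $\alpha\le\alpha_0$, part (b) shows that the adaptive interval has limiting coverage at least $1-\alpha$. No smaller critical value has this property for all $\beta\le\mathfrak b$.

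**Remark 3.1.** We can also quantify the gain from knowing $\beta<\infty$. In the white noise model the interval is $\{b:D-J(b)\le q\}$. Almost surely, $|W_\pm(t)|\le B+t$ for some finite $B$. It follows from (1) that $-J(b)\sim V(|b|)$ as $|b|\to\infty$. The length is therefore asymptotic to a constant times $q^{\beta/(2\beta+1)}$. As $\alpha\to0$, replacing $q_{1-\alpha,\beta}$ by $q_{1-\alpha,\infty}$ multiplies the length by a factor that tends to
$$\big(k_\beta/\sqrt2\big)^{\beta/(2\beta+1)}. \tag{4}$$
At $\beta=1$ this factor is about $1.064$.

### 3.3 Asymmetric curves

The flatness assumption of [Dos25] requires a power shape with the same coefficient on both sides. We now relax both requirements. Let $\mathcal F_r$ be the set of all drifts with $f_-\le rf_+$ and $f_+\le rf_-$. Define
$$k^*(r)=\begin{cases}\sqrt2,&1\le r\le1+\sqrt2,\\[4pt] \dfrac{r^2+2r-1}{r^2+1},&r>1+\sqrt2.\end{cases}$$
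The second branch decreases strictly from $\sqrt2$ to $1$.

**Theorem 3.3.** *Fix $r\ge1$.*

*(a) As $x\to\infty$,*
$$\log\sup_{f\in\mathcal F_r}\mathbb P(D(f)>x)=-\tfrac12k^*(r)\,x+O(\sqrt x).$$
*Thus the smallest critical value valid over $\mathcal F_r$ is asymptotic to $2\log(1/\alpha)/k^*(r)$ as $\alpha\to0$. It is asymptotic to $q_{1-\alpha,\infty}$ if and only if $r\le1+\sqrt2$.*

*(b) For $\beta<\infty$, we have $k(\beta,r)\ge\sqrt2$ if and only if*
$$r\le2(1+\sqrt2)\Big(1+\frac1{2\beta}\Big)^{-\beta}.$$
*This holds for all $\beta$ if and only if $r\le2(1+\sqrt2)/\sqrt e\approx2.93$.*

*(c) Let $r>1+\sqrt2$ and let Assumption R hold. For each small $\alpha$ there is a nondecreasing curve, continuous at $0$ and with $\theta_0(a)=-r\theta_0(-a)$ for $a>0$, such that*
$$\limsup_{n\to\infty}\mathbb P(S_n>q_{1-\alpha,\infty})\ge\alpha^{k^*(r)/\sqrt2+o(1)}>\alpha .$$
*The curve depends on $\alpha$ but not on $n$, and $o(1)$ refers to $\alpha\to0$.*

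The proof is in Appendix D. As an illustration, consider a kink with two nonzero one-sided derivatives. For small $\alpha$, the flat critical value is conservative if their ratio is below $\frac43(1+\sqrt2)\approx3.22$, and anticonservative if it is above. At the kink in the simulations of [Dos25], where all the methods failed, the ratio is about $1600$.

### 3.4 No treatment effect

The term $\tau\bar L_n$ in (2) is shared by all the pseudo-outcomes and has order $n^{-1/2}$. It vanishes from the limit for every finite $\beta$. For a constant curve it is of the same order as the interval, and the residuals carry no information about it.

**Theorem 3.4.** *Let Assumption R hold with $\theta_0\equiv0$.*

*(a) $S_n$ converges in distribution to a variable $\mathbb T_\tau$, and $\mathbb T_0=_d\mathbb D_\infty$. As $x\to\infty$,*
$$\log\mathbb P(\mathbb T_\tau>x)\ge-\frac{x}{2c_\tau}-O(\sqrt x),\qquad c_\tau=\frac{\tau^2+\sqrt{\tau^4+8\tau^2+8}}4 .$$
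*For every $\tau>0$ and all sufficiently small $\alpha$, we have $\liminf_n\mathbb P(S_n>q_{1-\alpha,\infty})>\alpha$.*

*(b) For every $q<\infty$, $\ \lim_{\tau\to\infty}\limsup_n\mathbb P(S_n\le q)=0$.*

*(c) Let $C_n$ be a possibly randomized interval computed from $(A_i,\hat\xi_i)_{i\le n}$ alone. Suppose that adding a constant to all the $\hat\xi_i$ translates $C_n$ by that constant. If $\liminf_n\mathbb P(0\in C_n)\ge1-\alpha$ for every $\tau$, then its length $|C_n|$ satisfies, for every $\tau$ and every $M<\infty$,*
$$\liminf_{n\to\infty}\mathbb P(\sqrt n\,|C_n|>M)\ge1-\alpha .$$

The proof is in Appendix D. Here the point is at the center of the design, the variance is constant and the nuisance functions are known. So even a proof of the full stochastic ordering would not give adaptation to a constant curve. Since $c_\tau>1$ when $\tau^2>1/2$, the $\chi_1^2$ critical value also fails in that range for small $\alpha$.

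Part (c) concerns the reduction of the data to pseudo-outcomes. It does not rule out procedures that also use the covariates to estimate the variance of the shared term.

## 4 Comparison with simulated critical values

The variable $\chi_1^2/k_\beta$ has the same tail exponent as $\mathbb D_\beta$. The table compares its quantiles with the Monte Carlo values in [Dos25, Appendix F]. No constant was fitted.

| $\beta$ | 0.01 | 0.2 | 0.4 | 0.6 | 0.8 | 1 | 2 | 5 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $k_\beta$ | 2.885 | 2.192 | 1.955 | 1.832 | 1.755 | 1.702 | 1.578 | 1.485 | 1.414 |
| $\chi^2_{1,.95}/k_\beta$ | 1.33 | 1.75 | 1.97 | 2.10 | 2.19 | 2.26 | 2.44 | 2.59 | 2.72 |
| simulated $q_{.95,\beta}$ | 1.65 | 1.81 | 1.98 | 2.10 | 2.18 | 2.25 | 2.44 | 2.57 | |
| $\chi^2_{1,.99}/k_\beta$ | 2.30 | 3.03 | 3.39 | 3.62 | 3.78 | 3.90 | 4.21 | 4.47 | 4.69 |
| simulated $q_{.99,\beta}$ | 2.85 | 3.06 | 3.34 | 3.56 | 3.75 | 3.89 | 4.19 | 4.45 | |
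| length factor (4) | 1.007 | 1.065 | 1.075 | 1.073 | 1.069 | 1.064 | 1.045 | 1.023 | 1 |

The agreement is within two percent for $0.4\le\beta\le5$, and it is poor at $\beta=0.01$. This is a numerical observation only. Our theorems give no error bound at these levels.

# Appendices

The standard results (E1)–(E4) used below are stated in Appendix E.

## A Representation and convergence

*Proof of Lemma 2.1.* Write $W_-(t)=\omega(t)+\zeta\min(t,1)$, where $\zeta=W_-(1)$ is independent of $\omega$. Suppose $D^+=J(\lambda)>0$. Then $H_->0$ on a subset of $(0,\lambda)$ of positive measure, and there the maximizing $t$ is positive. Increasing $\zeta$ increases $H_-$ strictly on this set and decreases it nowhere. So, given $(\omega,W_+)$, at most one value of $\zeta$ gives $D^+=x>0$. The same holds for $D^-$, and hence $D$ has no positive atom.

Replacing $(W_\pm-\phi_\pm)(t)$ by $c^{-1/2}(W_\pm-\phi_\pm)(ct)$ changes $J(\lambda)$ to $J(\lambda/\sqrt c)$. This proves the scale invariance.

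Now put $M(\pm t)=\phi_\pm(t)-W_\pm(t)$ for $t\ge0$. The limit in [BW01, Dos25] is $\int\{\hat\theta^2-(\hat\theta^0)^2\}$, with $\phi_\pm(t)=t^{\beta+1}$. Here $\hat\theta$ is the slope of the greatest convex minorant of $M$. The function $\hat\theta^0$ is obtained from the slopes of the two one-sided minorants, by truncating the left one from above at $0$ and the right one from below at $0$.

Let $\lambda^*$ be a zero of $H_--H_+$. The convex conjugate of $M$ is $\max(H_-,H_+)$. By the switch relation [GJ14], the inverse $U$ of $\hat\theta$ equals $H_-'$ below $\lambda^*$ and $H_+'$ above it, almost everywhere. The inverse $U^0$ of $\hat\theta^0$ equals $H_-'$ below $0$ and $H_+'$ above $0$. Fubini's theorem and integration by parts give
$$\int\{\hat\theta^2-(\hat\theta^0)^2\}=\int2u\,(U^0-U)(u)\,du=\int_0^{\lambda^*}2u\,(H_+'-H_-')(u)\,du=J(\lambda^*)=D .$$
Scale invariance removes the constant in front of the drift. ∎

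*Proof of Lemma 2.2.* Let $y_1,\dots,y_n$ be the pseudo-outcomes in the order of the treatments, and let $j$ be the number of $A_i\le0$. With probability tending to one, $1\le j<n$.

Let $\tilde y$ consist of the separate isotonic fits to $(y_i)_{i<j}$ and $(y_i)_{i>j}$. The isotonic fit constrained to equal $\lambda$ at $j$ truncates these two fits at $\lambda$. Up to a constant, its residual sum of squares is
$$\sum_{i<j}(\tilde y_i-\lambda)_+^2+(y_j-\lambda)^2+\sum_{i>j}(\lambda-\tilde y_i)_+^2 .$$
We differentiate in $\lambda$ and use the convex minorant description of $\tilde y$. This gives
$$S_n=2\sup_\lambda\int_0^\lambda\Big\{\max_{i\le j}\sum_{l=i}^j(y_l-u)-\max_{i\ge j}\sum_{l=j+1}^i(u-y_l)\Big\}du .$$

Put $m=nh_n$. The ordered errors are independent standard normal variables, independent of all $(A_i,L_i)$. Take their partial sums to the left starting at $j$, and minus their partial sums to the right starting at $j+1$. We may represent these as $\sqrt m\,W_-(i/m)$ and $\sqrt m\,W_+(i/m)$, for one pair $W_\pm$ independent of the $(A_i,L_i)$. By (2), rescaling $u$ gives
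$$S_n=_d2\sup_\lambda\int_0^\lambda(H_{n,-}-H_{n,+})(u-b_n)\,du,\qquad b_n=\tau\sqrt m\,\bar L_n. \tag{5}$$
Here $H_{n,\pm}$ is defined as in (1), with $t$ restricted to the available grid points $i/m$ and with $\phi_\pm$ replaced by $\phi_{n,\pm}$. The value $\phi_{n,\pm}(i/m)$ is $m^{-1/2}$ times the sum of $|\theta_0|$ over the $i$ nearest design points on that side. We interpolate linearly between grid points.

In probability, $b_n\to0$, and the $\lceil mt\rceil$th design point on either side is at distance $h_n(t+o(1))$ from $0$. By passing to subsequences, we may assume that these limits hold almost surely for all rational $t$. By monotonicity, $\phi_{n,\pm}(t)\to\phi_\pm(t)$ for all $t$, except possibly at the endpoint of $\{f_\pm<\infty\}$.

Since $\phi_\pm$ is left continuous, $\liminf H_{n,\pm}(u)\ge H_\pm(u)$. Convexity of $\phi_{n,\pm}$, together with $\phi_\pm(t)/t\to\infty$, keeps the maximizers bounded. If $t_n\to t$, then monotonicity gives $\liminf\phi_{n,\pm}(t_n)\ge\phi_\pm(t)$. Hence $H_{n,\pm}\to H_\pm$ pointwise, and by convexity locally uniformly.

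Finally, $H_{n,-}-H_{n,+}$ is nonincreasing and its limit takes both signs. The maximizers in (5) are therefore bounded, and the right side of (5) tends to $D(f)$. ∎

## B Proof of Lemma 3.1

**Upper bound.** Put $\epsilon=x^{-1/2}$ and $\ell=k-\epsilon$, so that $1\le\ell\le3$. We bound an exponential moment on each side and then discretize $\lambda$.

*The left side.* We claim that
$$\log\mathbb E\exp\Big(\ell\int_0^\lambda H_-\Big)\le\frac\ell2G(\lambda)+\frac\ell\epsilon. \tag{6}$$
This step is a form of the Gaussian exponential bound of Tsirelson and Vitale [Vit96]. We derive it from (E1).

Let $F_T(W_-)$ denote $\ell\int_0^\lambda H_-$ with the supremum in (1) restricted to $t\le T$. Fix $h\in L^2[0,T]$, and let $t(u)$ be a maximizer for the path $W_-+\int_0^\cdot h$. It is nonincreasing in $u$. Hence $\{u\in(0,\lambda):t(u)>z\}$ is an interval with endpoints $0$ and $v(z)\le\lambda$. By Fubini's theorem,
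$$\int_0^\lambda t(u)\,du=\int v,\qquad\int_0^\lambda u\,t(u)\,du=\frac12\int v^2,\qquad\int_0^\lambda\!\!\int_0^{t(u)}h(z)\,dz\,du=\int vh .$$
Using $\ell vh-h^2/2\le\ell^2v^2/2$ and then $v^2\le\lambda v$, we obtain
$$\begin{aligned}
F_T\Big(W_-+\int_0^\cdot h\Big)-\frac12\|h\|^2&\le\ell\int_0^\lambda(W_--\phi_-)(t(u))\,du+\frac{\ell(\ell-1)}2\int v^2\\
&\le\ell\lambda\sup_{t\ge0}\Big\{W_-(t)-\phi_-(t)+\frac{(\ell-1)\lambda t}2\Big\}\\
&\le\frac\ell2G(\lambda)+\ell\lambda\sup_{t\ge0}\Big\{W_-(t)-\frac{\epsilon\lambda t}2\Big\}.
\end{aligned}$$
The last line uses
$$G(\lambda)=\sup_{t\ge0}\{(k-1)\lambda^2t-2\lambda\phi_-(t)\}. \tag{7}$$
By (E2), the supremum of $W_-(t)-\epsilon\lambda t/2$ has mean $1/(\epsilon\lambda)$. Apply (E1) to the bounded functional $\min(F_T,T)$ and let $T\to\infty$. Monotone convergence gives (6).

*The right side.* Now let $v=(\lambda-f_+)_+/(1+\ell)$. In the supremum defining $H_+(u)$, take the deterministic value $t=\operatorname{Leb}\{z:v(z)>\lambda-u\}$. Integration over $u\in(0,\lambda)$ gives
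$$\int_0^\lambda H_+\ge\int v\,dW_++\int\Big\{v(\lambda-f_+)-\frac{v^2}2\Big\}=\int v\,dW_++\Big(\ell+\frac12\Big)\|v\|^2 .$$
The right side is Gaussian. Therefore
$$\log\mathbb E\exp\Big(-\ell\int_0^\lambda H_+\Big)\le-\frac{\ell(\ell+1)}2\|v\|^2=-\frac{\ell\,V(\lambda)}{2(1+\ell)}. \tag{8}$$
The two sides are independent. Combining (6), (8) and the hypothesis of part (a), we get
$$\log\mathbb Ee^{\ell J(\lambda)/2}\le\frac3\epsilon-\frac{\ell\epsilon V(\lambda)}{2(1+k)(1+\ell)}\le\frac3\epsilon-\frac{\epsilon V(\lambda)}{16}. \tag{9}$$

*The supremum over $\lambda$.* The function $V$ is continuous and increases from $0$ to $\infty$. Choose $\lambda_0$ with $V(\lambda_0)=1$. For $0\le\lambda\le\lambda_0$ we have $J(\lambda)\le2\int_0^{\lambda_0}H_-$. By (6) and Markov's inequality, this bound exceeds $x$ with probability at most $\exp(\frac12+3/\epsilon-\ell x/2)$.

Next put $\lambda_i=\lambda_0(1+1/x)^i$. Suppose $J(\lambda)>x$ for some $\lambda\in[\lambda_i,\lambda_{i+1}]$. Since $J$ is concave and $J(0)=0$, we get $J(\lambda_i)>x-1$. Also, $V(\lambda)/\lambda^2$ is nondecreasing, so $V(\lambda_i)\ge2i/x$. Summing the Markov bounds from (9) over $i\ge0$ gives
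$$\mathbb P(D^+(f)>x)\le e^{3/\epsilon-\ell x/2}\big\{e^{1/2}+e^{3/2}(1+8x/\epsilon)\big\}.$$
Since $\epsilon=x^{-1/2}$, this proves (a).

**Lower bound.** Let $t_0$ attain the supremum in (7). Define
$$h_-=k\lambda\mathbf 1_{(0,t_0)},\qquad h_+=-\frac k{1+k}(\lambda-f_+)_+ .$$
Write $\|h\|^2=\|h_-\|^2+\|h_+\|^2$, which is positive.

The function $\tilde f=f_+-h_+$ is nonnegative and nondecreasing, and $(\lambda-\tilde f)_+=(\lambda-f_+)_+/(1+k)$. Let $\psi(u)=\sup_t\int_0^t(u-\tilde f)$. Then
$$2\int_0^\lambda\psi=\int(\lambda-\tilde f)_+^2=\frac{V(\lambda)}{(1+k)^2}=\frac{V(\lambda)}{1+k}-\frac{\|h_+\|^2}k. \tag{10}$$
On the left side, (7) gives
$$2\int_0^\lambda\{k\lambda t_0-\phi_-(t_0)-ut_0\}\,du=G(\lambda)+\frac{\|h_-\|^2}k. \tag{11}$$

Choose $T$ with $f_+\ge\lambda+1$ on $(T,\infty)$. Then choose $B$ so that the symmetric set of paths
$$E=\Big\{\omega:\ |\omega_-(t_0)|+\sup_t\big(|\omega_+(t)|-(t-T)_+\big)\le B\Big\}$$
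has Wiener measure at least $1/2$.

Take the drift $sf$ with $s\ge1$, and suppose $W=\omega+s\int_0^\cdot h$ with $\omega\in E$. For $0\le u\le\lambda$,
$$\begin{aligned}H_-(su)&\ge s\{k\lambda t_0-\phi_-(t_0)-ut_0\}+\omega_-(t_0),\\ H_+(su)&\le s\psi(u)+\sup_t\{\omega_+(t)-(t-T)_+\}.\end{aligned}$$
By (10), (11) and the hypothesis of part (b),
$$J(s\lambda)\ge s^2\|h\|^2/k-2B\lambda s .$$
This exceeds $x$ if $s\|h\|=\sqrt{kx}+2B\lambda k/\|h\|$. By (E3), the event in question has probability at least $\frac12\exp(-s^2\|h\|^2/2)$. This proves (b).

Finally, let $f_\pm(t)=t^\beta$, $k=k_\beta$ and $\lambda=1$. Then $t_0\le1$, we may take $T=2^{1/\beta}$, and $\|h\|$ is positive and continuous in $\beta$. So the lower bound is uniform on compact subsets of $(0,\infty)$. ∎

## C Proof of Theorem 3.2

**Part (a).** Let $I=[\mathfrak a/2,2\mathfrak b]$ and $x\ge1$. The constants $c,C>0$ depend only on $I$. By scale invariance, we may use the drift $f_\pm(t)=f_\beta(t)=\sqrt x\,t^\beta$. Let $D_N$ be the statistic obtained by restricting (1) to $t\le N$, for an integer $N\ge1$. Put
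$$p(\beta)=\mathbb P(D>x),\qquad p_N(\beta)=\mathbb P(D_N>x).$$

*Localization.* Set $u_N=\sqrt x\,N^\beta/\{2(\beta+1)\}$, $\eta=4^{-2/\mathfrak a}$ and $\delta=\eta/5$. Consider the event
$$E_N=\{|W_\pm(t)|\le\delta u_N\max(t,N)\text{ for all }t\text{ and both signs}\}.$$
Since $\max(t,N)\ge(t+N)/2$, (E2) gives
$$\mathbb P(E_N^c)\le4e^{-\delta^2u_N^2N/2}\le4e^{-cxN}.$$

For $t\ge N$ we have $\phi_\pm(t)\ge2u_Nt$. So on $E_N$, restricting to $t\le N$ does not change $H_\pm(u)$ for $|u|\le u_N$. Taking $t=\eta N$ and using $\eta^\beta\le1/4$, we also get
$$H_+(u_N)\ge(\eta/2-\delta)u_NN>\delta u_NN\ge H_-(u_N).$$
In the same way, $H_-(-u_N)>H_+(-u_N)$. The full and restricted versions of $J$ are thus both maximized in $[-u_N,u_N]$, where they agree. Hence $D_N=D$ on $E_N$.

*Differentiation.* The variable $D_N$ is a function of the paths $W_\pm-\phi_\pm$ on $[0,N]$, and this function does not depend on $\beta$. The map $\beta\mapsto f_\beta$ is smooth into $L^2[0,N]$. For any bounded functional $\Psi$ of these paths, differentiating the Cameron–Martin density gives
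$$\partial_\beta\mathbb E\Psi=\mathbb E[\Psi Z_1],\qquad\partial_\beta^2\mathbb E\Psi=\mathbb E[\Psi(Z_1^2-\sigma_1^2+Z_2)]. \tag{12}$$
Here $Z_i=-\int_0^N\partial_\beta^if_\beta\,d(W_-+W_+)$ is centered Gaussian, with variance
$$\sigma_i^2=2x\int_0^Nt^{2\beta}(\log t)^{2i}\,dt\le CxN^C .$$

Apply (12) on $[0,N+1]$ to the difference of the indicators of $\{D_{N+1}>x\}$ and $\{D_N>x\}$. This difference vanishes on $E_N\cap E_{N+1}$. By the Cauchy–Schwarz inequality,
$$|p_{N+1}'-p_N'|\le C\sqrt x\,N^Ce^{-cxN/2}.$$
These bounds are summable in $N$, so $p$ is continuously differentiable on $I$. Moreover, we can fix $N$, depending only on $I$, such that for all large $x$,
$$\sup_I\big(|p-p_N|+|p'-p_N'|\big)\le e^{-2x}. \tag{13}$$
Since $k_\beta<3$, Theorem 3.1 and (13) show that, uniformly on $I$,
$$g_x(\beta):=x^{-1}\log p_N(\beta)\longrightarrow-k_\beta/2\qquad(x\to\infty). \tag{14}$$

*Convergence of the derivatives.* Let $Q=\{D_N>x\}$. By (12),
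$$(\log p_N)''=\operatorname{Var}(Z_1\mid Q)-\sigma_1^2+\mathbb E(Z_2\mid Q).$$
For $z>0$, Jensen's inequality gives $-z\,\mathbb E(Z_2\mid Q)\le z^2\sigma_2^2/2+\log(1/p_N)$. Taking $z=1$ and using (14), we get $\mathbb E(Z_2\mid Q)\ge-Cx$ for large $x$. Hence $g_x''\ge-C$.

The functions $g_x(\beta)+C\beta^2/2$ are therefore convex, and they converge to a differentiable limit. By (E4), $g_x'\to-k_\beta'/2$ uniformly on $[\mathfrak a,\mathfrak b]$. This limit is positive and continuous. So, for large $x$,
$$p_N'\ge cxp_N\ge e^{-3x/2}\qquad\text{on }[\mathfrak a,\mathfrak b].$$
By (13), $p'>0$ there.

**Part (b).** For $\beta\le\mathfrak b/2$, the uniform upper bound in Theorem 3.1 gives
$$\mathbb P(\mathbb D_\beta>x)\le\exp(-k_{\mathfrak b/2}\,x/2+C\sqrt x).$$
Since $k_{\mathfrak b/2}>k_{\mathfrak b}$, this is less than $\mathbb P(\mathbb D_{\mathfrak b}>x)$ for large $x$. Part (a) covers $\mathfrak b/2\le\beta<\mathfrak b$. It remains to note that $q_{1-\alpha,\mathfrak b}\to\infty$ as $\alpha\to0$, and that $\mathbb D_{\mathfrak b}$ has no positive atom.

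**Part (c).** We showed that $dk/d\gamma$ is positive and continuous on $[0,\infty)$. Hence $k_\beta-\sqrt2\ge c_0\min(1,1/\beta)$ for an absolute $c_0>0$. Comparing the uniform upper bound for $\mathbb D_\beta$ with the lower bound for $\mathbb D_\infty$ proves the first assertion.

The uniform upper bound also gives $\sup_\beta q_{1-\alpha,\beta}\le(\sqrt2+o(1))\log(1/\alpha)$. For each fixed $\beta\in(0,\infty]$, Theorem 3.1 gives $q_{1-\alpha,\beta}\sim2\log(1/\alpha)/k_\beta$. Since $k_\beta\to\sqrt2$ as $\beta\to\infty$, the second assertion follows. ∎

## D Asymmetric and constant curves

*Proof of Theorem 3.3.* (a) First let $r\ge1+\sqrt2$ and $k=k^*(r)$. Put
$$m=\frac{k+1}r=\frac{2(r+1)}{r^2+1}.$$
Then $0<m\le1$, and direct calculation gives $k^2-1=2m-m^2$.

Fix $f\in\mathcal F_r$ and $\lambda,t>0$, and write $y=f_+(t)/\lambda$. Since $f_-\ge f_+/r$,
$$(k+1)\Big(k-1-\frac{2f_-(t)}\lambda\Big)\le2m(1-y)-m^2\le(1-y)_+^2 .$$
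Taking positive parts and integrating over $t$ gives $(k+1)G\le V$. The class $\mathcal F_r$ is symmetric in its two sides, so Lemma 3.1(a) bounds both $D^+$ and $D^-$.

For the lower bound, take
$$f_+=1-m\ \text{ and }\ f_-=(1-m)/r\ \text{ on }(0,1],\qquad f_\pm=\infty\ \text{ on }(1,\infty). \tag{15}$$
At $\lambda=1$ we have $(k+1)G=m^2=V$. Since $sf\in\mathcal F_r$ for all $s>0$, Lemma 3.1(b) gives the matching bound.

If $r<1+\sqrt2$, then $\mathcal F_r$ contains the flat drift and is contained in $\mathcal F_{1+\sqrt2}$. So the exponent is $\sqrt2$.

(b) At $k=\sqrt2$, the left side of (3) equals
$$\Big(1+\frac1{2\beta}\Big)\Big\{\frac r{2(1+\sqrt2)}\Big\}^{1/\beta}.$$
The root is at least $\sqrt2$ exactly when this is at most $1$. Finally, $(1+1/(2\beta))^\beta$ increases to $\sqrt e$.

(c) Now $m<1$. Take $f$ from (15), and take $s$ from Lemma 3.1(b) with $x=q_{1-\alpha,\infty}$. By Theorem 3.2(c),
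$$\mathbb P(D(sf)>x)\ge\alpha^{k^*(r)/\sqrt2+o(1)}.$$
Put $b=s(1-m)$. Define
$$\theta_0(a)=\frac b{i!}\qquad\text{for }\frac1{(i+1)!}<a\le\frac1{i!},\quad i\ge2,$$
with $\theta_0(0)=0$ and $\theta_0(-a)=-\theta_0(a)/r$.

Consider the sample sizes $n=(i!)^3$, with $h_n=1/i!$. Then $\sqrt{nh_n}\,\theta_0(h_nt)$ equals $b$ for $1/(i+1)<t\le1$, and is at least $bi$ for $t>1$. By Lemma 2.2, $S_n\to_dD(sf)$ along this sequence. ∎

*Proof of Theorem 3.4.* (a) Use (5) with $m=n$. Now $\phi_{n,\pm}=0$, both grids fill out $[0,\frac12]$, and $b_n\to_d\tau Z$ for a standard normal $Z$ independent of $W_\pm$. Let $H_\pm$, $J$ and $D$ correspond to the drift that is $0$ on $(0,\frac12]$ and infinite afterwards. As in Appendix A, $H_{n,\pm}\to H_\pm$ locally uniformly. Hence
$$S_n\to_d\mathbb T_\tau:=2\sup_\lambda\int_0^\lambda(H_--H_+)(u-\tau Z)\,du=D-J(-\tau Z). \tag{16}$$
By scale invariance, $\mathbb T_0=_d\mathbb D_\infty$.

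Write $c=c_\tau$, so that $2c^2-\tau^2c-(1+\tau^2)=0$. Put $\nu=1/(1+\tau^2)$ and $d=1/(1+2c)$. The equation for $c$ is equivalent to $c\nu=(1+d)/2$. Therefore
$$\tfrac12+d-\tfrac12d^2=c(\nu+d^2). \tag{17}$$

On $[0,\frac12]$, consider the shift
$$W_-(t)=\omega_-(t)+s(d+\nu)t,\qquad W_+(t)=\omega_+(t)+s(d-\nu)t,\qquad Z=\zeta+s\tau\nu .$$
Its squared Cameron–Martin norm is $s^2(\nu+d^2)$. Choose $B$ so that the symmetric set
$$\{\|\omega_-\|_\infty+\|\omega_+\|_\infty+\tau|\zeta|\le B\}$$
has Gaussian measure at least $1/2$. On this set, for $0\le u\le1$,
$$(H_--H_+)(su-\tau Z)\ge\frac s2\big\{(1+d-u)-(u-1+d)_+\big\}-B .$$
Taking $\lambda=s$ in (16) and using (17), we obtain
$$\mathbb T_\tau\ge cs^2(\nu+d^2)-2Bs .$$
This exceeds $x$ for some $s$ with $s^2(\nu+d^2)=x/c+O(\sqrt x)$. The tail bound now follows from (E3).

If $\tau>0$, then $c_\tau>1/\sqrt2$. By Theorem 3.2(c), for small $\alpha$,
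$$\mathbb P(\mathbb T_\tau>q_{1-\alpha,\infty})\ge\alpha^{1/(\sqrt2c_\tau)+o(1)}>\alpha .$$

(b) The set $\{b:D-J(b)\le q\}$ is almost surely bounded. It is independent of $Z$ and does not depend on $\tau$. So the probability that it contains $-\tau Z$ tends to zero as $\tau\to\infty$. Apply (16) and the portmanteau theorem.

(c) By (2) and equivariance, $C_n=C_n^0+\tau\bar L_n$, where $C_n^0$ is computed from the pairs $(A_i,\varepsilon_i)$. The interval $C_n^0$ is independent of $\bar L_n$, and its law does not depend on $\tau$. Conditioning on it gives
$$\mathbb P(0\in C_n)\le\mathbb P(\sqrt n\,|C_n^0|>M)+\sup_y\mathbb P\big(\sqrt n\,\bar L_n\in[y,y+M/\tau]\big).$$
By the central limit theorem, the last term has limit superior at most $M/(\tau\sqrt{2\pi})$. Take the limit inferior in $n$ and then let $\tau\to\infty$. Since $|C_n|=|C_n^0|$ for every $\tau$, the claim follows. ∎

## E Gaussian and convexity results

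**(E1)** [BD98]. If $F$ is a bounded Borel function on $C[0,T]$, then
$$\log\mathbb Ee^{F(W)}=\sup_h\mathbb E\Big[F\Big(W+\int_0^\cdot h\Big)-\frac12\int_0^Th^2\Big],$$
where the supremum is over square integrable, progressively measurable $h$. We use only the inequality "$\le$".

**(E2)** For $a,b>0$, $\ \mathbb P(\sup_{t\ge0}\{W(t)-at\}>b)=e^{-2ab}$.

**(E3)** Let $X$ be a centered Gaussian element, $h$ a vector in its Cameron–Martin space with norm $\|h\|$, and $E=-E$ a measurable set. Then $\mathbb P(X\in E+h)\ge e^{-\|h\|^2/2}\,\mathbb P(X\in E)$. This follows from the Cameron–Martin formula and $\cosh\ge1$.

**(E4)** [Roc70, Theorem 25.7]. If differentiable convex functions on an open interval converge pointwise to a differentiable function, then their derivatives converge uniformly on compact subintervals.
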